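# On Decentralized Detection with Overheard Messages: Networks That Match the Star

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study binary decentralized detection in directed acyclic networks of $n$ sensors with conditionally i.i.d. observations. Each sensor transmits one bit, which several other nodes may overhear. We ask which networks attain the error exponent of the star architecture. For the Neyman-Pearson formulation, when the optimal quantizer is essentially unique, we show that a network of bounded depth does so if and only if it has a spanning tree with $n-o(n)$ leaves. This condition is necessary at any depth. For the Bayesian formulation, where trees generally fall short, overhearing can remove the entire loss. A network of bounded depth attains the star exponent whenever almost every sensor is heard by the fusion center or has an unbounded number of node-disjoint paths to it. No fixed number of paths suffices. Regular two-hop networks with $o(n)$ relays, each hearing $o(n)$ sensors, attain the star exponent for every observation model if and only if the number of relays that overhear each sensor tends to infinity. The last converse allows arbitrary decision rules and is proved for binary observations with sufficiently low noise. It rests on a new lower bound for approximate majority.

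## I. INTRODUCTION

In a large sensor network, the fusion center may hear only a small fraction of the sensors, and information must then reach it through other sensors. A wireless transmission is typically heard by several neighbors, so the resulting architecture is not a tree. We study whether such a network can perform as well as the star, in which the fusion center hears everyone, and whether overhearing helps it to do so. Performance is measured by error exponents, as the number of sensors grows.

### A. Background and Related Literature

Decentralized detection originates with Tenney and Sandell [1], and the optimal exponents of the star were found by Tsitsiklis [2]. Later work has modified the star in two ways.

The first is to add links. Shalaby and Papamarcou [3] considered limited feedback. Kreidl, Tsitsiklis, and Zoumpoulis [4] considered a daisy chain, in which half of the sensors overhear the other half. In neither case does the Neyman-Pearson exponent improve. Tay [5] proved the same, for both formulations, when each sensor hears all earlier sensors. That architecture can emulate any acyclic network, so the star exponents are the best that one can hope for.

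The second is to replace direct links by multi-hop routes. Tay, Tsitsiklis, and Win [6] showed that trees of bounded height attain the Neyman-Pearson exponent of the star if almost all nodes are leaves, and gave a converse for trees under an additional assumption. In the Bayesian formulation, trees are generally strictly worse than the star [6], [7].

General networks combine the two modifications. Their messages are not conditionally independent, so the recursions used for trees do not apply. Reference [4] closes by asking for tractable non-tree architectures and for qualitative comparisons among them. To our knowledge, it has not been known which of them match the star.

### B. Overview

We obtain three results.

1. *Neyman-Pearson formulation.* Suppose that the optimal quantizer is essentially unique. Then a network of bounded depth matches the star if and only if one of its spanning trees has $n-o(n)$ leaves (Theorem III.1). Thus a network matches the star only when it can do so without overhearing. Sufficiency is due to [6]. Our contribution is necessity, for acyclic networks of any depth.
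2. *Bayesian formulation.* Every network of bounded depth in which almost all sensors have unbounded connectivity to the fusion center matches the star (Theorem IV.1). No other structure is required. For example, any two relays may have at most one sensor in common.
3. *A Bayesian converse.* Suppose that information passes through a bottleneck of $m=o(n)$ messages, each depending on at most $d=o(n)$ observations, with $md\le Kn$. Then, for binary observations with sufficiently low noise, every strategy loses a fraction $2^{-O(K)}$ of the exponent (Theorem V.1). With the second result, this characterizes the regular two-hop networks that match the star for every observation model (Corollary V.2).

We do not prove that the connectivity condition is necessary for general networks.

The third result is related to work of Lecomte, Ramakrishnan, and Tan [8]. They showed that computing the majority of $n$ bits exactly, from one-bit functions of $d\le n^{1-\Omega(1)}$ bits each, requires $\Omega((n/d)\log d)$ such functions. An error exponent is insensitive to counting errors of size $o(n)$, so we need a bound for approximate majority. We prove one by a different, algebraic argument.

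Section II gives the model. Sections III–V contain the three results, and Section VI discusses their limitations.

## II. PROBLEM FORMULATION

### A. Probabilistic Assumptions

There are two hypotheses, $H_0$ and $H_1$, and $n$ sensors. Under $H_j$, the observations $X_v$ are i.i.d. with law $\mathcal P_j$. We write $\mathbf P_j$ and $\mathbf E_j$ for probability and expectation under $H_j$. An *observation model* is a pair $(\mathcal P_0,\mathcal P_1)$ satisfying the following assumption, which is in force throughout.

**Assumption II.1.** *The measures $\mathcal P_0$ and $\mathcal P_1$ are distinct and mutually absolutely continuous, and $\log(d\mathcal P_0/d\mathcal P_1)$ has a finite second moment under both.*

### B. The Star Architecture

A *quantizer* is a measurable map $\gamma$ from observations to $\{0,1\}$. Let $\mathcal P_j^\gamma$ be the law of $\gamma(X_1)$ under $H_j$, and define

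$$D(\gamma)=\sum_{y}\mathcal P_0^\gamma(y)\log\frac{\mathcal P_0^\gamma(y)}{\mathcal P_1^\gamma(y)},\qquad C(\gamma)=-\min_{0\le s\le1}\log\sum_y\mathcal P_0^\gamma(y)^{1-s}\mathcal P_1^\gamma(y)^{s}.$$

We take exponents to be positive. The Neyman-Pearson and Bayesian exponents of the star are $D^*=\sup_\gamma D(\gamma)$ and $C^*=\sup_\gamma C(\gamma)$, respectively [2]. The second moment under $H_0$ of the log-likelihood ratio of $\gamma(X_1)$ is bounded uniformly in $\gamma$ [2], [6, Lemma 1].

The next assumption is used only for the Neyman-Pearson converse.

**Assumption II.2 (unique optimal quantizer).** *There are $0<q<p<1$ such that, whenever $D(\gamma_i)\to D^*$, the pairs $(\mathcal P_0^{\gamma_i}(1),\mathcal P_1^{\gamma_i}(1))$ approach the set $\{(p,q),(1-p,1-q)\}$.*

It holds for every model with binary observations. It also holds for every finite alphabet on which the optimal quantizer is unique up to relabeling its outputs.

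### C. General Architectures

A *network* $G$ is a directed acyclic graph on the $n$ sensors and a fusion center $f$, which is the only node without outgoing edges. An edge $(u,v)$ means that $v$ *hears* $u$. Let $I(v)$ be the set of sensors that $v$ hears. A *strategy* consists of arbitrary measurable binary-valued rules

$$Y_v=\gamma_v(X_v,Y_{I(v)}),\qquad Y_f=\gamma_f(Y_{I(f)}).$$

All listeners of $v$ receive the same bit $Y_v$, and $Y_f$ is the final decision.

We use three graph parameters.

- The *depth* is the length of the longest directed path.
- A *spanning tree* is obtained by keeping one outgoing edge of every sensor. We let $r(G)$ be the smallest number of non-leaf sensors in a spanning tree.
- The *connectivity* $\kappa(v)$ is the largest number of directed paths from $v$ to $f$ that have no interior node in common. We set $\kappa(v)=\infty$ if $f$ hears $v$.

Consider a sequence of networks $G_n$, where $n$ may range over any infinite set. For a fixed $\alpha\in(0,1)$, let $\beta_n$ be the infimum of $\mathbf P_1(Y_f=0)$ over strategies with $\mathbf P_0(Y_f=1)\le\alpha$. For fixed positive priors, let $P_{e,n}$ be the infimum of the probability of error. Define

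$$E_{NP}=\liminf_{n\to\infty}-\frac1n\log\beta_n,\qquad E_B=\liminf_{n\to\infty}-\frac1n\log P_{e,n}.$$

The sequence *attains* $D^*$ if $E_{NP}\ge D^*$, and *attains* $C^*$ if $E_B\ge C^*$.

## III. THE NEYMAN-PEARSON FORMULATION

**Theorem III.1.** *Suppose that Assumption II.2 holds, and fix $\alpha\in(0,1)$.*

*(a) For every $\epsilon>0$ there is $c>0$ such that every sequence of networks with $r(G_n)\ge\epsilon n$, of any depth, has $E_{NP}\le D^*-c$.*

*(b) A sequence of bounded depth attains $D^*$ if and only if $r(G_n)=o(n)$.*

For example, if every node, including $f$, hears at most $d$ others, then $r(G_n)\ge n/d-1$. Hence, under Assumption II.2, no sequence with bounded in-degrees attains $D^*$.

Part (b) follows from part (a), applied along a subsequence, and from [6, Theorem 1(ii)]. The latter states that trees of bounded height whose fraction of leaves tends to one have exponent $D^*$. It does not need Assumption II.2.

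For part (a), we first find many sensors that are heard only locally. Let $N(v)$ consist of $v$ and the nodes that hear it.

**Lemma III.2.** *For every $\epsilon>0$ there are an integer $K$ and $c_0>0$ with the following property. If $r(G)\ge\epsilon n$, there is a set $W$ of at least $c_0n$ sensors such that the sets $N(v)$, $v\in W$, are disjoint, have at most $K$ elements, and do not contain $f$.*

*Proof:* Let $d=\lceil2/\epsilon\rceil$, and let $U$ initially be the set of sensors not heard by $f$. While some sensor hears at least $d$ members of $U$, add that sensor to a set $H$ and delete those members from $U$. At termination, $|H|\le n/d$.

Every sensor outside $U$ has an edge into $H\cup\{f\}$. Keeping these edges, and any one edge for each member of $U$, gives a spanning tree with at most $|H|+|U|$ non-leaf sensors. Thus $|U|\ge\epsilon n/2$.

Every sensor now hears fewer than $d$ members of $U$, so at most $dn$ edges start in $U$. Hence at least $\epsilon n/4$ members of $U$ satisfy $|N(v)|\le K:=\lfloor4d/\epsilon\rfloor+1$. Each of these sets meets at most $Kd$ of the sets $N(u)$, $u\in U$. Greedy selection gives the result with $c_0=\epsilon/(4Kd)$. ∎

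The fusion center does not hear the sensors in $W$, but their listeners might incorporate these messages into their own. We show that this cannot be done without a loss.

*Proof of Theorem III.1(a):* Take $K$ and $W$ from the lemma, and fix a strategy with $\mathbf P_0(Y_f=1)\le\alpha$. All constants and limits below are uniform over networks and strategies.

*Efficient quantizers.* Put

$$a=\log\frac pq,\qquad b=\log\frac{1-p}{1-q},\qquad \Delta=a-b,\qquad\theta=\tfrac12\min\{p,1-p\}.$$

Call $\gamma$ *efficient* if $D(\gamma)>D^*-\eta$. By Assumption II.2, we can choose $\eta>0$ so that every efficient quantizer has two properties. First, both outputs have probability at least $\theta$ under $H_0$. Second, the log-likelihood ratios of its outputs, which we call *high* and *low*, are within $\Delta/(4K)$ of $a$ and $b$, respectively.

*Factorization.* For a vector $y$ of sensor messages, let $\gamma_w^y=\gamma_w(\cdot,y_{I(w)})$. Let $p_{j,w}(y)$ be the probability under $H_j$ that this quantizer outputs $y_w$, and let $\ell_w=\log(p_{0,w}/p_{1,w})$. Then

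$$\mathbf P_j(Y=y)=\prod_wp_{j,w}(y).$$

Let $Z$ be the vector of messages of the sensors outside $W$. The decision $Y_f$ is a function of $Z$. For $v\in W$, the bit $y_v$ occurs only in the factors with $w\in N(v)$, and these sets are disjoint. Therefore, under either hypothesis, the bits $Y_v$, $v\in W$, are independent given $Z$, with

$$\mathbf P_j(y_v\mid z)\ \propto\prod_{w\in N(v)}p_{j,w}(y).\tag{1}$$

Define

$$\lambda_v(y)=\log\frac{\mathbf P_0(y_v\mid z)}{\mathbf P_1(y_v\mid z)}.$$

Let $J_v(y)=1$ if $\gamma_w^y$ is inefficient for some $w\in N(v)$, and $J_v(y)=0$ otherwise. Both $\lambda_v$ and $J_v$ are functions of $(z,y_v)$. Put $\xi_v=\lambda_v+\eta J_v/2$. The Cauchy-Schwarz inequality gives

$$\mathbf E_0[e^{-\xi_v/2}\mid Z]\le\big(\mathbf E_0[e^{-\eta J_v/2}\mid Z]\big)^{1/2}\le1.\tag{2}$$

*A local event.* Let $y^v$ be $y$ with bit $v$ flipped. We say that $w\in N(v)$ *complies* at $y$ in each of the following cases:

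- $\gamma_w^y$ is inefficient;
- $\gamma_w^y$ and $\gamma_w^{y^v}$ are efficient, and $y_w$ is the high output of $\gamma_w^y$;
- $\gamma_w^y$ is efficient, $\gamma_w^{y^v}$ is inefficient, and $p_{0,w}(y^v)\ge1/2$.

Reveal the messages in a topological order. Under $H_0$, each such $w$ complies with conditional probability at least $\theta$, given the earlier messages. The compliance indicators therefore stochastically dominate independent Bernoulli($\theta$) variables. Let $T$ count the $v\in W$ for which all of $N(v)$ complies. With probability tending to one,

$$T\ge\theta^K|W|/2.\tag{3}$$

We claim that there is a constant $c_1>0$ such that, if all of $N(v)$ complies at $y$ and $J_v(y)=0$, then

$$\mathbf E_0[e^{-\xi_v/2}\mid Z=z]\le e^{-c_1}.\tag{4}$$

Indeed, $p_{0,w}(y)$ and $p_{0,w}(y^v)$ are then at least $\theta$ for all $w\in N(v)$. By (1), both values of $Y_v$ have conditional probability at least $\theta^K/2$ under $H_0$. If $J_v(y^v)=1$, the claim follows from the first inequality in (2).

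Otherwise, all the quantizers involved are efficient, and every member of $N(v)$ sends its high output at $y$. Flipping $y_v$ lowers $\ell_v$ by at least $\Delta-\Delta/(2K)$, and raises each other $\ell_w$, $w\in N(v)$, by at most $\Delta/(2K)$. By (1),

$$\lambda_v(y)-\lambda_v(y^v)\ge\Delta/2.$$

The two conditional laws of $Y_v$ thus have an odds ratio of at least $e^{\Delta/2}$, and one of them is bounded away from the point masses. Their Bhattacharyya coefficient $\mathbf E_0[e^{-\lambda_v/2}\mid Z=z]$ is therefore bounded away from one. Since $\xi_v\ge\lambda_v$, this proves (4).

*Adding the losses.* Let $W'$ be the set of $v\in W$ that satisfy (4). It is a function of $Z$, and the claim gives

$$|W'|+\sum_{v\in W}J_v\ge T.\tag{5}$$

By conditional independence, $\mathbf E_0\exp(c_1|W'|-\sum_v\xi_v/2)\le1$. Markov's inequality shows that, with probability tending to one,

$$\sum_{v\in W}\xi_v\ge2c_1|W'|-\sqrt n.\tag{6}$$

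The differences $\ell_w(Y)-D(\gamma_w^Y)$ are martingale increments under $H_0$, with bounded second moments. By Chebyshev's inequality, with probability tending to one,

$$\sum_w\ell_w(Y)\le nD^*-\eta\sum_{v\in W}J_v+n^{2/3}.\tag{7}$$

The log-likelihood ratio of $Z$ is $L=\sum_w\ell_w-\sum_{v\in W}\lambda_v$. Inequalities (6) and (7) give

$$L\le nD^*-\frac\eta2\sum_{v\in W}J_v-2c_1|W'|+o(n).$$

By (3) and (5), there is $c>0$ such that $L\le n(D^*-c)$ with probability tending to one under $H_0$. A change of measure now yields

$$\mathbf P_1(Y_f=0)=\mathbf E_0\big[e^{-L}\mathbf 1\{Y_f=0\}\big]\ge(1-\alpha-o(1))\,e^{-n(D^*-c)}.\qquad∎$$

## IV. THE BAYESIAN FORMULATION

In the Bayesian formulation, the fusion center needs an accurate count of the sensor bits even when those bits are atypical. A single one-bit relay cannot report its share of this count accurately. We show that the errors of many overlapping relays can be made to cancel, for all inputs at once.

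**Theorem IV.1.** *Consider a sequence of networks of bounded depth. Suppose that, for every $k$, the number of sensors with $\kappa(v)<k$ is $o(n)$. Then the sequence attains $C^*$ for every observation model.*

The main step is the following lemma. Its smoothing and contraction steps are familiar from the analysis of one-bit measurements [10].

**Lemma IV.2.** *For every $h$ and $\delta>0$ there is $K$ with the following property. Consider $K$ trees of height at most $h$, directed toward a common root $f$. Suppose that they have the same set $S$ of at most $n$ leaves, that no leaf is a child of $f$, and that they share no other nodes. Then the interior nodes have deterministic one-bit rules such that, for every vector $x\in\{0,1\}^S$ of leaf messages, $f$ can compute $\sum_vx_v$ to within $\delta n$.*

*Proof:* Let $n_w$ be the number of leaves below an interior node $w$. For a leaf, put $n_v=1$ and $Y_v=x_v$. Choose independent thresholds $u_w$, uniform on $(0,1]$, and define

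$$b_w=\frac1{n_w}\sum_{u\text{ child of }w}n_uY_u,\qquad Y_w=\mathbf 1\{b_w\ge u_w\},\qquad e_w=n_w(Y_w-b_w).$$

These are functions of $x$, and $b_w\in[0,1]$. By induction,

$$n_wb_w=\sum_{v\in S\text{ below }w}x_v+\sum_{u\text{ interior, strictly below }w}e_u.\tag{8}$$

The root uses the estimate $K^{-1}\sum_wn_wY_w$, where the sum is over its children in all the trees. By (8), the error is $K^{-1}\sum_we_w$, summed over all interior nodes.

Let $R_j$ be the set of interior nodes of height $j$, for $1\le j<h$. Each leaf lies below at most $K$ members of $R_j$, and each interior node lies below at most one. In particular, $\sum_{w\in R_j}n_w\le Kn$. Define

$$\delta_j=\frac1{Kn}\max_{s\in\{-1,0,1\}^{R_j}}\mathbf E\max_x\sum_{w\in R_j}s_we_w(x).$$

We show that, for every $\tau\in(0,1]$,

$$\delta_j\le\tau+\frac2\tau\Big(K^{-1/2}+\sum_{i<j}\delta_i\Big).\tag{9}$$

Fix $s$, and condition on the thresholds at heights below $j$. This fixes the functions $b_w(x)$, $w\in R_j$. Let $\chi(t)=\min\{1,\max\{0,t\}\}$, and put

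$$\psi_w(b,u)=\begin{cases}\chi\big(1+(b-u)/\tau\big)-b,&s_w=1,\\ b-\chi\big((b-u)/\tau\big),&s_w=-1,\\0,&s_w=0.\end{cases}$$

The function $\psi_w$ is an upper bound on $s_w(\mathbf 1\{b\ge u\}-b)$ and is $(1/\tau)$-Lipschitz in $b$. For $b\in[0,1]$, its mean over $u$ is at most $\tau$.

Let $\sigma_w$ be independent uniform signs. We use symmetrization, followed by the contraction inequality [13, Ch. 26]. The latter states that applying $(1/\tau)$-Lipschitz maps to the coordinates of a set of vectors multiplies the expected maximum of their signed sums by at most $1/\tau$. We obtain

$$\begin{aligned}\mathbf E\max_x\sum_{w\in R_j}s_we_w&\le\tau Kn+2\,\mathbf E\max_x\sum_{w\in R_j}\sigma_wn_w\psi_w(b_w,u_w)\\&\le\tau Kn+\frac2\tau\,\mathbf E\max_x\sum_{w\in R_j}\sigma_wn_wb_w.\end{aligned}$$

Now remove the conditioning and substitute (8). The coefficient of each $x_v$ is a sum of at most $K$ independent signs, so these terms contribute at most $n\sqrt K$. The coefficient of each $e_u$ is in $\{-1,0,1\}$ and is independent of the thresholds. Hence the terms with $u\in R_i$ contribute at most $Kn\delta_i$. This proves (9).

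Induction on $j$ in (9) shows that $\delta_j\to0$ as $K\to\infty$, uniformly over the trees. All the $e_w$ vanish at $x=0$, so the maxima of $\sum_we_w$ and of $-\sum_we_w$ are both nonnegative. Therefore,

$$\mathbf E\max_x\Big|\frac1K\sum_we_w(x)\Big|\le2n\sum_{j<h}\delta_j\le\delta n$$

for large $K$. Some fixed choice of thresholds achieves this bound. ∎

*Proof of Theorem IV.1:* Let $h$ bound the depth, and fix a small $\epsilon>0$. Choose $\gamma$ with $C(\gamma)\ge C^*-\epsilon>0$. Let $\Delta$ be the absolute difference between the log-likelihood ratios of its two outputs. Take $K$ from Lemma IV.2 with $\delta=\epsilon/\Delta$.

We construct the trees by random coloring, a device also used for packing connected dominating sets [9]. Independently, give each sensor each of $K$ colors with probability $\epsilon/K$, and leave it uncolored with probability $1-\epsilon$. Call an uncolored sensor *served* if $f$ hears it, or if for each color it has a path to $f$ whose interior nodes all have that color.

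A sensor with $\kappa(v)\ge k$ is unserved with probability at most

$$\epsilon+K\big(1-(\epsilon/K)^h\big)^k,$$

which is at most $2\epsilon$ for a large enough fixed $k$. Thus, for large $n$, some coloring serves at least $(1-3\epsilon)n$ sensors.

Let $S$ be the set of served sensors not heard by $f$. For each color, every sensor of that color that has a path to $f$ within the color keeps the first edge of one such path. Attach each member of $S$ to one of these sensors that hears it, and discard the nodes with no member of $S$ below them. This gives $K$ trees as in Lemma IV.2.

Every served sensor ignores what it hears and sends $\gamma(X_v)$. The interior nodes follow the lemma. The log-likelihood ratio $L$ of the served messages is an affine function of their sum, with slope $\pm\Delta$. The fusion center can therefore always compute $L$ to within $\epsilon n$, and it decides according to the sign of its estimate.

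An error under $H_0$ requires $L\le\epsilon n$, and an error under $H_1$ requires $L\ge-\epsilon n$. By the Chernoff bound, each has probability at most

$$\exp\{\epsilon n-(1-3\epsilon)nC(\gamma)\}.$$

Letting $\epsilon\to0$ completes the proof. ∎

## V. BOUNDED OVERHEARING IS NOT ENOUGH

Could a better code do the same with a bounded number of listeners? The relays may use arbitrary functions, including parities, and their inputs may overlap in any pattern. Nevertheless, the answer is negative.

An *$(m,d)$-bottleneck* is a pair of disjoint sets of sensors $U$ and $Q$ such that:

- $|U|\ge n/2$ and $|Q|=m$;
- every directed path from $U$ to $f$ passes through $Q$;
- each member of $Q$ can be reached from at most $d$ members of $U$.

The *binary symmetric model* with noise $\rho\in(0,1/2)$ has binary observations, with $\mathcal P_0(1)=\mathcal P_1(0)=\rho$.

**Theorem V.1.** *For every positive integer $K$ there is $\rho_K>0$ with the following property. Suppose that $G_n$ has an $(m_n,d_n)$-bottleneck, with $m_n=o(n)$, $d_n=o(n)$, and $m_nd_n\le Kn$. Then, in the binary symmetric model with $\rho\le\rho_K$,*

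$$E_B\le(1-2^{-62K})\,C^*.$$

A *regular two-hop network* has $m$ relays, which are heard by $f$, and $n-m$ sources. Each source is heard by exactly $k\ge1$ relays, each relay hears exactly $d$ sources, and there are no other edges. It is a tree when $k=1$.

**Corollary V.2.** *A sequence of regular two-hop networks with $m=o(n)$ and $d=o(n)$ attains $D^*$ for every observation model. It attains $C^*$ for every observation model if and only if $k\to\infty$.*

*Proof:* The first statement follows from $r(G_n)\le m$ and [6]. If $k\to\infty$, apply Theorem IV.1. Otherwise, $k$ is bounded along a subsequence. The sources and relays form a bottleneck with $md=k(n-m)$, so Theorem V.1 applies along that subsequence. ∎

The exponential dependence on $K$ in Theorem V.1 is correct, up to the constant in the exponent. Divide the sources into groups of size $d$, and let the same $k$ relays hear each group. These relays can send a $k$-bit uniform quantization of the group's count. The total is then known to within $2^{-k}n$, and for small $\rho$ the relative loss is $O(2^{-k})$.

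We turn to the proof of Theorem V.1. Write $|x|$ for the number of ones in a binary vector. In the next two lemmas, $g=(g_1,\dots,g_m)$ is a vector of $m\ge1$ binary functions. Each $g_j$ depends only on a set $S_j$ of at most $d$ coordinates.

The first lemma shows that $g$ cannot determine $|x|$ accurately. It uses a dimension count in the spirit of Smolensky [11]. The combination of a monomial basis with a correlation inequality comes from Nie and Wang [12].

**Lemma V.3.** *Let $g$ be defined on $\{0,1\}^N$, and let $k$ and $L$ be positive integers. Suppose that each coordinate belongs to at most $k$ of the sets $S_j$, and that $md\le LN$. Then there are $x,x'$ with $g(x)=g(x')$ and*

$$|x'|-|x|\ge\frac{N}{8kL\,8^k}-2^{k+2}m.$$

*Proof:* Put

$$p=2^{-k},\qquad\lambda=\frac{p^2N}{2kd},\qquad R=\frac{2kL}{p^2},\qquad\Delta=\Big\lfloor\frac{pN}{4R}\Big\rfloor,\qquad\mu=\frac{4m}p.$$

Let $w$ be the largest value of $|x'|-|x|$ over pairs with $g(x)=g(x')$. It suffices to show that $w+\mu\ge\Delta+1$. Suppose instead that $w+\mu\le\Delta$.

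*Most monomials ignore many coordinates.* For $A\subseteq\{1,\dots,m\}$, let $t^A=\prod_{j\in A}t_j$. Let $Z(A)$ be the set of coordinates outside $\bigcup_{j\in A}S_j$. Call $A$, and its monomial, *light* if $|Z(A)|\ge pN/2$, and *heavy* otherwise. A superset of a heavy set is heavy.

For a uniformly random $A$, we have $\mathbf E|Z(A)|\ge pN$. Changing whether $j\in A$ changes $|Z(A)|$ by at most $|S_j|$, and $\sum_j|S_j|^2\le dkN$. McDiarmid's inequality [14] gives

$$\mathbf P(A\text{ is heavy})\le\exp\Big(-\frac{2(pN/2)^2}{dkN}\Big)=e^{-\lambda}.\tag{10}$$

*Light monomials span almost all functions on any set.* Let $\mathcal B\subseteq\{0,1\}^m$ be nonempty. List the sets $A$ in increasing order of $\sum_{j\in A}2^j$. Retain $A$ if $t^A$, as a real function on $\mathcal B$, is not a linear combination of earlier monomials. The retained monomials form a basis of $\mathbb R^{\mathcal B}$, so there are $|\mathcal B|$ of them.

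If $A$ is not retained and $j\notin A$, multiply the relation for $t^A$ by $t_j$. Since $t_j^2=t_j$ on $\mathcal B$, this expresses $t^{A\cup\{j\}}$ in terms of earlier monomials. Hence the retained family is closed under taking subsets.

By the Harris-Kleitman inequality [15, Ch. 6], a family closed under subsets and a family closed under supersets are negatively correlated under the uniform distribution. By (10), at most $e^{-\lambda}|\mathcal B|$ retained sets are heavy. Thus:

$$\text{the light monomials span a subspace of }\mathbb R^{\mathcal B}\text{ of codimension at most }e^{-\lambda}|\mathcal B|.\tag{11}$$

*A polynomial that vanishes on a band.* For $0\le i\le R$, let

$$\mathcal B_i=\{g(x):|x|\le i\Delta\}.$$

These sets are nested and nonempty. Also, $\lambda R=LN/d\ge m$, so $e^{\lambda R}>2^m\ge|\mathcal B_R|$. Therefore some $i<R$ satisfies

$$|\mathcal B_i|>e^{-\lambda}|\mathcal B_{i+1}|.$$

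The functions on $\mathcal B_{i+1}$ that vanish outside $\mathcal B_i$ form a space of dimension $|\mathcal B_i|$. By (11), this space contains a nonzero function $\varphi$ that is a linear combination of light monomials. Regard $\varphi$ as that polynomial, and put $F(x)=\varphi(g(x))$.

There are points with $|x|\le(i+1)\Delta$ and $F(x)\ne0$. Fix one with $|x|$ as large as possible. Since $g(x)\in\mathcal B_i$, we have $|x|\le i\Delta+w$. Consequently,

$$F(x')=0\qquad\text{whenever }|x|<|x'|\le|x|+\mu.\tag{12}$$

*The contradiction.* We have $|x|\le R\Delta\le pN/4$. For every light $A$, the set $Z(A)$ therefore contains at least $pN/4$ coordinates at which $x$ is zero. Sample $\mu$ coordinates uniformly and independently. The probability that they miss these zero coordinates for some light $A$ is at most

$$2^m(1-p/4)^\mu\le2^me^{-m}<1.$$

Thus there is a set $M$ of at most $\mu$ zero coordinates of $x$ that meets $Z(A)$ for every light $A$. Consider

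$$\sum_{S\subseteq M}(-1)^{|S|}F(x+\mathbf 1_S).$$

For each light $A$, the function $\prod_{j\in A}g_j$ does not depend on some coordinate in $M$, so it contributes zero. The sum is therefore zero. By (12), however, it equals $F(x)\ne0$. ∎

We next move the two points to opposite sides of $n/2$, using the device of control and buffer variables from [8].

**Lemma V.4.** *Let $g$ be defined on $\{0,1\}^n$, and let $K$ be a positive integer. Suppose that $n\ge2^{4K+4}$, $md\le Kn$, and $d\le n/(8K)$. Then there are $x,x'$ with $g(x)=g(x')$, $|x|\le n/2-w$, and $|x'|\ge n/2+w$, where*

$$w=2^{-30K-1}n-2^{2K+1}m-1.$$

*Proof:* Let $k=2K$. Call a coordinate *ordinary* if it belongs to at most $k$ of the sets $S_j$. At least $n/2$ coordinates are ordinary, and each shares a set with at most $kd\le n/4$ coordinates. Hence at least $n^2/8$ ordered pairs of ordinary coordinates share no set.

Choose $B\subseteq\{1,\dots,m\}$ uniformly at random. Let $U_1$ be the set of ordinary coordinates that belong to no $S_j$ with $j\notin B$. Let $U_2$ be the set of those that belong to no $S_j$ with $j\in B$. Then

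$$\mathbf E\big[|U_1||U_2|\big]\ge4^{-k}n^2/8.$$

For some $B$, both sets have size at least $4^{-k}n/8$. Choose disjoint subsets $V_1\subseteq U_1$ and $V_2\subseteq U_2$, each of size

$$N=\lfloor4^{-k}n/16\rfloor\ge4^{-k}n/32.$$

Fix the remaining coordinates so that exactly $\lfloor n/2\rfloor-N$ of them equal one. The functions indexed by $B$ now depend only on $V_1$, and the others only on $V_2$.

Apply Lemma V.3 on $V_1$, with $L=32K4^k$ and with the functions outside $B$ replaced by constants. We obtain two assignments to $V_1$ that give the same value to every $g_j$, $j\in B$. Their weights $a$ and $a'$ satisfy

$$a'-a\ge\frac{n}{2^{14}K^2\,2^{14K}}-2^{2K+2}m\ge2^{-30K}n-2^{2K+2}m.$$

Complete both by the same assignment to $V_2$, of weight $N-\lfloor(a+a')/2\rfloor$. The resulting points have the same image under $g$. Their weights are within one of $n/2-(a'-a)/2$ and $n/2+(a'-a)/2$. ∎

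*Proof of Theorem V.1:* Fix any strategy. Fix the observations outside $U$, with half of them, rounded down, equal to one. The decision is now a function of the messages of $Q$. Each of these messages is a function of at most $d_n$ observations in $U$.

For large $n$, Lemma V.4 applies with $|U|$ in place of $n$ and $2K$ in place of $K$. It gives two observation vectors that lead to the same decision and satisfy

$$|x|\le n/2-cn+o(n),\qquad|x'|\ge n/2+cn-o(n),\qquad c=2^{-60K-2}.$$

If that decision is $1$, then $x$ causes an error under $H_0$. If it is $0$, then $x'$ causes an error under $H_1$. Put $\Lambda=\log((1-\rho)/\rho)$. Both $\mathbf P_0(X=x)$ and $\mathbf P_1(X=x')$ are at least

$$\big(\rho(1-\rho)\big)^{n/2}e^{c\Lambda n-o(n)}.$$

In this model, $C^*=-\log\big(2\sqrt{\rho(1-\rho)}\big)\le\Lambda/2$. Hence

$$E_B\le C^*+\log2-c\Lambda.$$

Choose $\rho_K$ so that $c\Lambda\ge2\log2$ for all $\rho\le\rho_K$. Then $E_B\le C^*-c\Lambda/2\le(1-c)C^*$, and $c\ge2^{-62K}$. ∎

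## VI. DISCUSSION, EXTENSIONS, AND OPEN PROBLEMS

In networks of bounded depth, the two formulations place different demands on the architecture. Under the Neyman-Pearson criterion, with a unique optimal quantizer, the star is matched exactly when a good spanning tree exists. Under the Bayesian criterion, the links outside a spanning tree can recover all that the tree loses.

Lemma V.4 also has a consequence for Boolean complexity. Suppose that a function of $m$ one-bit summaries, each of $d$ bits, distinguishes $|x|\le(1/2-\delta)n$ from $|x|\ge(1/2+\delta)n$. Suppose also that $\delta$ is sufficiently small and $1/\delta\le d\le n/\log(1/\delta)$. Taking $K=\lfloor0.01\log_2(1/\delta)\rfloor$ shows that

$$m=\Omega\big((n/d)\log(1/\delta)\big).$$

The choice $\delta=1/d$ recovers the bound of [8].

Assumption II.2 cannot simply be dropped from Theorem III.1. Fix $D^*>0$, and consider the curve of pairs $0<q<p<1$ with Bernoulli divergence $D^*$. Define $a$ and $b$ as in Section III. As $p\to0$, we have $a\to\infty$ and $b\to0$. As $p\to1$, we have $a\to D^*$ and $b\to-\infty$. By continuity, there are three points on the curve whose log-likelihood ratios satisfy

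$$a'-a''=b'-b''=a-b.$$

By convexity of the divergence, these points are the threshold quantizers of a model with at most four letters, in which all three are optimal. Arrange the sensors in pairs, with the first sensor heard only by the second, and the second heard by $f$. The first uses the quantizer with values $(a,b)$. The second uses $(a',b')$ after a low message and $(a'',b'')$ after a high one. Its bit then determines the log-likelihood ratio of the pair, and so has divergence $2D^*$. This network attains $D^*$ although $r(G_n)=n/2$.

Three questions remain open here.

First, is the condition of Theorem IV.1 necessary, for attaining $C^*$ in every model, in all networks of bounded depth whose sensors have in-degree $o(n)$? Some restriction on in-degrees is needed, since a sensor that hears everyone can make the decision itself. Our proof does not cover relays of widely different sizes. Nor does it cover a long daisy chain of relays, in which a single message can depend on a constant fraction of all observations.

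Second, the noise level $\rho_K$ in Theorem V.1 is extremely small. We expect a loss at every noise level, but proving it would require a version of Lemma V.3 that tolerates an exponentially small set of exceptional inputs.

Third, our sufficient conditions assume bounded depth. A characterization for arbitrary acyclic networks would also have to account for their ability to carry a count over long paths.

## REFERENCES

[1] R. R. Tenney and N. R. Sandell, Jr., "Detection with distributed sensors," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 17, pp. 501–510, 1981.

[2] J. N. Tsitsiklis, "Decentralized detection by a large number of sensors," *Math. Control Signals Syst.*, vol. 1, pp. 167–182, 1988.

[3] H. M. H. Shalaby and A. Papamarcou, "A note on the asymptotics of distributed detection with feedback," *IEEE Trans. Inf. Theory*, vol. 39, no. 2, pp. 633–640, 1993.

[4] O. P. Kreidl, J. N. Tsitsiklis, and S. I. Zoumpoulis, "On decentralized detection with partial information sharing among sensors," *IEEE Trans. Signal Process.*, vol. 59, no. 4, pp. 1759–1765, 2011.

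[5] W. P. Tay, "The value of feedback in decentralized detection," *IEEE Trans. Inf. Theory*, vol. 58, no. 12, 2012; arXiv:1108.6121.

[6] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Data fusion trees for detection: Does architecture matter?" *IEEE Trans. Inf. Theory*, vol. 54, no. 9, pp. 4155–4168, 2008; arXiv:0803.2337.

[7] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win, "Bayesian detection in bounded height tree networks," *IEEE Trans. Signal Process.*, vol. 57, no. 10, pp. 4042–4051, 2009.

[8] V. Lecomte, P. Ramakrishnan, and L.-Y. Tan, "The composition complexity of majority," in *Proc. Computational Complexity Conf.*, 2022; arXiv:2205.02374.

[9] K. Censor-Hillel, M. Ghaffari, and F. Kuhn, "A new perspective on vertex connectivity," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2014.

[10] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, vol. 51, pp. 438–461, 2014.

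[11] R. Smolensky, "Algebraic methods in the theory of lower bounds for Boolean circuit complexity," in *Proc. ACM Symp. Theory of Computing*, 1987, pp. 77–82.

[12] Z. Nie and A. Y. Wang, "Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry," *J. Combin. Theory Ser. A*, vol. 134, 2015; arXiv:1402.3018.

[13] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge Univ. Press, 2014.

[14] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1989, pp. 148–188.

[15] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th ed. Wiley, 2016.
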